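# Limits to the Emergence of Zipf's Law in Evolving Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zipf's law has been proposed as the only possible outcome for a growing code that balances the efforts of speaker and hearer and preserves the relative frequencies of its old signals. We determine how much of the law these conditions imply when, as in that proposal, signals enter in order of decreasing frequency. If the entropy of $n$ meanings grows as $\mu\log n$, with $0<\mu<1$, the rank exponent can oscillate forever between 1 and 2, and no wider range is possible. We obtain the exact range for every noise level and for a broad class of entropy growth laws. For growth as $\log\log n$ the range is unbounded, which disproves a conjecture of Corominas-Murtra, Fortuny and Solé. We then require that meanings have fixed, nonincreasing relative frequencies and are never recoded. Each source now determines a unique code, and the lower limit of the fraction of capacity that this code transmits is at most $1/4$. The bound is attained, and only by codes with Zipf exponent 1.

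## I. Introduction

Zipf's law states that the $m$-th most frequent word of a language has probability

$$q(m)\propto m^{-\gamma},\qquad \gamma\approx 1 .$$

Zipf attributed it to a compromise between the speaker, who prefers few words, and the hearer, who prefers unambiguous ones [1]. Harremoës and Topsøe [2] and Ferrer i Cancho and Solé [3] gave this idea an information-theoretic form. In the model of [3], however, typical optimal codes are not Zipfian [4, 5], and making the two efforts equal does not force the law either [5].

These models have a fixed size. Corominas-Murtra, Fortuny and Solé [6], building on [7], proposed that growth supplies the missing constraint. Their code gains one meaning and one signal at each step, keeps the two efforts equal, and follows the *Minimum Discrimination Information Principle* (MDIP). They concluded that Zipf's law is the only asymptotic solution when the source entropy grows as $\mu\log n$, with $0<\mu<1$. In a footnote they conjectured that any monotone, unbounded growth would suffice. Unbounded entropy was later put forward as a general route to Zipf's law in open-ended evolution [8], through a derivation which assumes that the normalized entropy converges to a value in $(0,1)$.

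Here we find the limits of this programme. Under the hypotheses of [6], the rank exponent has lower limit 1, but its upper limit can be any number in $[1,2]$. This is one case of an exact formula, valid when the source entropy follows an unbounded, nondecreasing law whose ratio to $\log n$ is nonincreasing and eventually below 1. The formula disproves the conjecture and identifies the growth laws and noise levels that do force the exponent 1.

We also show what can be recovered. Suppose that the meanings keep their relative frequencies and that the encoding of a meaning is never revised. Then the balance of efforts determines the whole code. Such a code cannot sustain a transmission rate above one quarter of its capacity, and every code that sustains this rate has exponent 1.

Section II defines the model and develops two tools. Section III determines the range of exponents. Section IV studies codes that are never revised and proves the bound of one quarter. Section V discusses the results.

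## II. The evolving communicative system

In this section we state the model of [6]. We then relate the growth of the entropy to the rank exponent, and give a condition under which two distributions can be joined by a balanced coder.

### A. Balance and growth

At step $n$ there are $n$ meanings and $n$ signals, both labelled $1,\dots,n$. The meaning $X_\Omega$ has distribution $p_n$ and the signal $X_s$ has distribution $q_n$. As in [6], both are *ordered*, that is, nonincreasing in the label. Logarithms are natural, and at step $n$ we write

$$S_n=H(X_\Omega),\quad H_n=H(X_s),\quad I_n=I(X_\Omega;X_s),\quad N_n=H(X_s|X_\Omega).$$

The efforts are balanced by the *symmetry condition* $H(X_s)=H(X_\Omega|X_s)$, or equivalently

$$H(X_\Omega,X_s)=2H_n. \tag{1}$$

It gives

$$I_n=S_n-H_n,\qquad N_n=2H_n-S_n,\qquad \tfrac12S_n\le H_n\le S_n. \tag{2}$$

We take the MDIP in the form used in [6]: when a signal is added, the old probabilities are multiplied by a common factor. Thus

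$$q_n(m)=\frac{w_m}{W_n},\qquad W_n=\sum_{m\le n}w_m,\qquad 1=w_1\ge w_2\ge\dots>0. \tag{3}$$

We call a sequence of distributions of this form *nested*. An *evolving code* is a sequence of joint distributions, with ordered marginals, that satisfies (1) and (3) at every step. Its source $(p_n)$ is a *reservoir* if it is nested too.

The exponent at rank $m$ is defined by $w_m=m^{-\gamma_m}$, and we put $\bar\gamma=\limsup\gamma_m$. The statement $\gamma_m\to1$ is a weak form of Zipf's law, so a code that violates it also violates $w_m\propto1/m$.

### B. The entropy of nested distributions

Let $h$ be the binary entropy and $\ell(x)=h(x)/x$. The function $\ell$ is decreasing, and

$$\log\frac1x\le\ell(x)\le\log\frac1x+1,\qquad \ell(x)=\log\frac{1-x}{x}+\lambda(x), \tag{4}$$

where $\lambda(x)=-x^{-1}\log(1-x)\ge1$ is increasing.

Let $\delta_n=w_n/W_n$, so that $\delta_n\le\min(w_n,1/n)$, and let $\Delta$ denote the increment from step $n-1$ to step $n$. We have $H_n=(1-\delta_n)H_{n-1}+h(\delta_n)$ and $H_{n-1}\le\log(n-1)$. Hence

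$$\Delta H=\delta_n\big(\ell(\delta_n)-H_{n-1}\big),\qquad \delta_n\le\Delta H\le h(\delta_n). \tag{5}$$

Also $\Delta\log W=-\log(1-\delta_n)$ lies between $\delta_n$ and $\delta_n+n^{-2}$.

**Lemma 1.** *Let $(q_n)$ be nested.*

*(a) If $\limsup H_n/\log n<1$, then $W_n=(\log n)^{O(1)}$ and $\liminf\gamma_m\ge1$.*

*(b) If $H_n\to\infty$, then $\liminf\gamma_m\le1$.*

*(c) If $1<c<\bar\gamma$, then $H_{\lfloor m^c\rfloor}-H_m\to0$ along a subsequence.*

*(d) If $H_n\sim\nu\log n$ with $0<\nu<1$, then $\gamma_m\to1$, and for $0<x\le1$,*

$$\sum_{m\le n^x}q_n(m)\to x^{\nu/(1-\nu)}.$$

Part (b) is known [2, 7]. Part (d) follows the idea of the converse half of Karamata's theorem [9].

*Proof.* (a) For some $c>0$ and all large $n$, eq. (5) gives $\Delta H\ge c\,\delta_n\log n\ge c\,\delta_nH_n$. Thus $c\,\delta_n\le\Delta\log H$, and summing gives $\log W_n=O(\log\log n)$. Now use $w_n\le W_n/n$.

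(b) Otherwise $w_m\le m^{-b}$ eventually, for some $b>1$. Since $\sum h(m^{-b})$ converges, eq. (5) bounds $H_n$.

(c) Take $c<b<\bar\gamma$. Infinitely often $w_m\le m^{-b}$, and then $H_{\lfloor m^c\rfloor}-H_m\le m^ch(m^{-b})$, which tends to zero.

(d) The first claim follows from (a) and (c). If $\delta_n\le1/(n\log^3n)$, both $\Delta\log W$ and $\Delta\log H$ are $O(1/(n\log^2n))$. At the other steps $\ell(\delta_n)\sim\log n$. In both cases eq. (5) gives

$$\Delta\log W=\Big(\frac{\nu}{1-\nu}+o(1)\Big)\Delta\log H+O\Big(\frac1{n\log^2n}\Big).$$

The last term is summable, so summing from $n^x$ to $n$ proves the second claim. ∎

### C. Balancing two given distributions

Let $p,q$ be ordered distributions on $\{1,\dots,n\}$. Realize them as nondecreasing functions $K,R$ of a single variable $U$, uniform on $(0,1)$. Put

$$\phi(z)=z+\log(1+z)+3 .$$

**Lemma 2.** *(a) $\mathbb E\log R\le H(q)\le\phi(\mathbb E\log R)$, and likewise for $K$ and $p$.*

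*(b) A joint distribution with input $p$, output $q$ and joint entropy $2H(q)$ exists if $H(q)=H(p)$, or if*

$$H(q)\le H(p)\quad\text{and}\quad\phi\big(\mathbb E\log\max(K,R)\big)\le2H(q).$$

Part (a) is classical [10]. Sharper bounds on couplings of small entropy are given in [11].

*Proof.* The lower bound in (a) follows from $q(m)\le1/m$. Let $Z$ be a positive integer variable with $z=\mathbb E\log Z>0$. Apply Gibbs' inequality with the distribution $j^{-s}/\zeta(s)$, where $s=1+1/z$. Since $\zeta(s)\le1+z$, we get

$$H(Z)\le z+\log(1+z)+1,$$

which also holds for $z=0$. This proves (a).

Both $K$ and $R$ are nondecreasing in $U$, so their sum determines the pair. Taking $Z=K+R\le2\max(K,R)$ gives $H(K,R)\le\phi(\mathbb E\log\max(K,R))\le 2H(q)$. The product distribution has entropy $H(p)+H(q)\ge2H(q)$. By continuity, some mixture of these two joint distributions has entropy $2H(q)$. If $H(q)=H(p)$, the product itself does. ∎

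## III. The range of exponents under the MDIP

In this section we determine which exponents an evolving code can have. We first bound them, and then construct codes that fill the permitted range.

A *growth law* is a positive function $\sigma(t)$, defined for large $t$, that is nondecreasing and unbounded, and such that $\sigma(t)/t$ is nonincreasing with limit below 1. These conditions give $\sigma(t')\sim\sigma(t)$ whenever $t'\sim t$. For $0\le\eta\le1$, define

$$\Gamma(\sigma,\eta)=\sup\Big\{c\ge1:\ \liminf_{t\to\infty}\frac{\sigma(ct)}{\sigma(t)}\le1+\eta\Big\}.$$

**Theorem 1.** *Let $\sigma$ be a growth law. Consider the evolving codes with*

$$S_n\sim\sigma(\log n),\qquad\limsup N_n/S_n\le\eta .$$

*All of them have $\liminf\gamma_m=1$. The set of their values of $\bar\gamma$ is exactly $[1,\Gamma(\sigma,\eta)]$, including the upper endpoint when it is infinite. Each value occurs with $S_n$ nondecreasing.*

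By eq. (2), the choice $\eta=1$ places no restriction on the noise. The main cases are the following.

| Source entropy | Largest $\bar\gamma$ |
|---|---|
| $\mu\log n$, with $0<\mu<1$ | $1+\eta$ |
| $(\log n)^\alpha$, with $0<\alpha<1$ | $(1+\eta)^{1/\alpha}$ |
| $\log\log n$ | $\infty$, even for $\eta=0$ |

The first row with $\eta=1$ is the setting of [6]. The last row disproves the conjecture made there.

Since $\sigma(ct)\le c\,\sigma(t)$ for $c\ge1$, we always have $\Gamma\ge1+\eta$. Therefore $\gamma_m\to1$ is forced if and only if $\eta=0$ and $\liminf\sigma(ct)/\sigma(t)>1$ for every $c>1$.

### A. The upper bound

By eq. (2), parts (a) and (b) of Lemma 1 apply, so $\liminf\gamma_m=1$. Let $1<c<\bar\gamma$. Along the subsequence of Lemma 1(c),

$$S_{\lfloor m^c\rfloor}\le2H_{\lfloor m^c\rfloor}=2H_m+o(1)=S_m+N_m+o(1)\le(1+\eta+o(1))S_m .$$

Thus $c\le\Gamma$, and so $\bar\gamma\le\Gamma$.

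### B. Staircase distributions

To approach this bound, the signal entropy must stay almost constant while the source entropy grows, and then catch up quickly. Long blocks of equally frequent signals have this effect.

**Lemma 3.** *Let $n_k$ be increasing integers, $t_k=\log n_k$, and $\beta<1$. Let the numbers $G_k$ satisfy, for all large $k$,*

$$t_{k+1}\ge t_k+\sqrt{t_k},\qquad G_k-G_{k-1}\ge t_k^{-2},\qquad1\le G_k\le\beta t_k .$$

*After finitely many indices are discarded, there is a nested sequence with $H_{n_k}=G_k$, whose weights are constant on each block $(n_k,n_{k+1}]$, and such that:*

*(a) $H_n=G_k+o(1)$ for $n_k\le n\le n_{k+1}/t_{k+1}^2$;*

*(b) $\limsup H_n/\log n\le\beta$;*

*(c) $\bar\gamma=\limsup t_{k+1}/t_k$.*

*Proof.* Relabel so that $t_1$ is large, and put $n_0=1$, $G_0=0$. As the common weight on $(1,n_1]$ goes from 0 to 1, $H_{n_1}$ goes from 0 to $t_1$. Some weight therefore gives $G_1$.

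Suppose that $k$ blocks have been built, and let $\pi_k$ be the probability of the last one at step $n_k$. Then

$$G_k=(1-\pi_k)G_{k-1}+\pi_k\log(n_k-n_{k-1})+h(\pi_k). \tag{6}$$

Since $h(\pi)\le2\sqrt\pi$, we have $t_k^{-2}\le(t_k+2)\sqrt{\pi_k}$. Together with $G_k\le\beta t_k$, this gives

$$t_k^{-7}\le\pi_k\le\beta+o(1). \tag{7}$$

If the signals of the next block received the weight $w_{n_k}$, their total weight would be at least $(e^{\sqrt{t_k}}-1)t_k^{-7}W_{n_k}$. The block would carry almost all the probability, and $H_{n_{k+1}}$ would exceed $\beta t_{k+1}$. If their weight tends to zero, $H_{n_{k+1}}$ tends to $G_k$. Some weight in $(0,w_{n_k})$ thus gives $G_{k+1}$, which completes the construction.

By eq. (7), $\delta_n=O(1/n_{k+1})$ on $(n_k,n_{k+1}]$. Equation (5) then gives $H_n-G_k=O(nt_{k+1}/n_{k+1})$, proving (a). On the rest of the block $\log n\sim t_{k+1}$ and $H_n\le G_{k+1}$, so (b) follows.

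Finally, Lemma 1(a) and eq. (7) show that the weight on this block is

$$\frac{W_{n_{k+1}}\pi_{k+1}}{n_{k+1}-n_k}=\exp\big(-t_{k+1}+O(\log t_{k+1})\big).$$

Hence $\gamma_m\sim t_{k+1}/\log m$ on the block, which proves (c). ∎

### C. Every permitted exponent occurs

Fix $b\in[1,\Gamma]$. We first choose times with $t_{k+1}\ge t_k+\sqrt{t_k}$ and

$$\limsup\frac{t_{k+1}}{t_k}=b,\qquad\limsup\frac{\sigma(t_{k+1})}{\sigma(t_k)}\le1+\eta. \tag{8}$$

Call a step *short* if it increases $\sqrt t$ by an amount between 1 and 2. Along short steps both ratios in (8) tend to 1, so for $b=1$ we use only these.

For $b>1$, take numbers $1<c_j<b$ increasing to $b$. By the definition of $\Gamma$ and the monotonicity of $\sigma$, there are large times $T_j$, with $T_{j+1}\ge2c_jT_j$, such that

$$\sigma(c_jT_j)\le(1+\eta+1/j)\,\sigma(T_j).$$

Cross each interval $[T_j,c_jT_j]$ in one step, and fill the gaps with short steps. Rounding each $e^{t_k}$ to an integer preserves the required properties.

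Apply Lemma 3 with

$$G_k=\tfrac12\sigma(t_{k+1})+1-1/t_k .$$

The last term ensures $G_k-G_{k-1}\ge t_k^{-2}$, and eq. (8) ensures $G_k\le\beta t_k$ for some $\beta<1$. We obtain $\bar\gamma=b$ and, for large $n$,

$$\sigma(\log n)\le2H_n\le(1+\eta+o(1))\,\sigma(\log n). \tag{9}$$

The left inequality holds because $H_n\ge G_k$ on $[n_k,n_{k+1}]$. The right one follows from eq. (8) and Lemma 3(a) when $n\le n_{k+1}/t_{k+1}^2$. For the remaining $n$, it follows from eq. (8), $H_n\le G_{k+1}$ and $\log n\sim t_{k+1}$.

It remains to supply a source and a coder. Put $S_n=H_n$ for $n<n_1$, and afterwards

$$S_n=\max\Big\{H_n,\ \min\big(\sigma(\log n),\,\phi^{-1}(2H_n)\big)\Big\}.$$

This sequence is nondecreasing and lies in $[H_n,\log n]$. By eq. (9), $S_n\sim\sigma(\log n)$.

Choose $p_n$, with entropy $S_n$, on the segment joining $q_n$ to the uniform distribution. It is ordered and its distribution function lies below that of $q_n$, so $K\ge R$. Either $S_n=H_n$, or

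$$\phi\big(\mathbb E\log\max(K,R)\big)\le\phi(S_n)\le2H_n .$$

Lemma 2 therefore gives a coder satisfying eq. (1) exactly, at every step. By eqs. (2) and (9), $N_n\le(\eta+o(1))S_n$. This proves Theorem 1. ∎

These examples locate two gaps in [6]. First, the bounds (2) do not imply that $H_n/\log n$ converges. Second, its convergence does not confine $w_{m+1}/w_m$ between powers of $m/(m+1)$ with exponents close to 1. Indeed, for $\sigma(t)=\mu t$, $\eta=0$ and $b=1$, our code has $H_n\sim\frac\mu2\log n$, yet $w_{m+1}=w_m$ at all but $O(\sqrt{\log n})$ of the first $n$ ranks.

### D. Prescribed sources

So far the source was chosen to suit the code. In the regime of [6], Zipf's law can fail for any source given in advance, while the code transmits a positive fraction of its capacity $\log n$.

**Theorem 2.** *Let $(p_n)$ be any ordered source with $S_n\sim\mu\log n$, where $0<\mu<1$. Let $1<b<1+\mu$, or let $1<b<2$ if the source is a reservoir. Then there are coders for this source whose outputs are nested with $\bar\gamma=b$, which satisfy eq. (1) for all large $n$, and for which $\liminf I_n/\log n>0$.*

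*Proof.* Take $\mu'<\mu$ close to $\mu$, and apply Lemma 3 with $n_k=\lceil\exp b^k\rceil$ and $G_k=\mu't_k$. Then $S_n-H_n\ge(\mu-\mu'-o(1))\log n$.

For $n_k\le n\le n_{k+1}$, put $t=\log n$, $X=\log K$ and $Y=\log R$. We have

$$\mathbb EX=\mu t+o(t),\quad\mathbb EY=H_n+o(t),\quad H_n\ge\mu't_k,\quad t\le(b+o(1))t_k .$$

By Lemma 2, it suffices to show that $2H_n-\mathbb E\max(X,Y)$ is at least a positive constant times $t_k$. At the finitely many remaining steps we use the product distribution.

*General sources.* Since $0\le X,Y\le t$, we have $\max(X,Y)\le X+Y-XY/t$. Both variables are nondecreasing in $U$, so $\mathbb E(XY)\ge\mathbb EX\,\mathbb EY$. Thus

$$2H_n-\mathbb E\max(X,Y)\ge(1+\mu)H_n-\mu t-o(t)\ge\big((1+\mu)\mu'-b\mu-o(1)\big)t_k .$$

This suffices when $b<1+\mu$.

*Reservoirs.* Let $X^+$ be the variable $X$ at step $n_{k+1}$, and let $Y^-$ be $Y$ at step $n_k$. Nestedness gives $X\le X^+$ and $Y^-\le Y$, whence

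$$\max(X,Y)\le\max(X^+,Y^-)+Y-Y^- . \tag{10}$$

Put $a=\mu/(1-\mu)$. Lemma 1(d), applied to the source, gives $X^+/t_k\to bU^{1/a}$. By eq. (6), $\pi_k$ converges to a number $\pi$ with

$$\frac1{1-\pi}=1+\frac{\mu'}{1-\mu'}\Big(1-\frac1b\Big)\le1+a\log b\le b^a .$$

For each $j\ge0$, therefore, $\mathbb P(Y^-\le t_{k-j})\to(1-\pi)^j\ge b^{-aj}$. When $b^{-a(j+1)}<U<b^{-aj}$, it follows that

$$\limsup Y^-/t_k\le b^{-j}\le bU^{1/a}.$$

Bounded convergence gives $\mathbb E\max(X^+,Y^-)=(b\mu+o(1))t_k$. By eq. (10),

$$2H_n-\mathbb E\max(X,Y)\ge\big(2\mu'-b\mu-o(1)\big)t_k ,$$

which suffices when $b<2$. ∎

The argument of Section III A uses only large $n$. Hence the constant 2 is optimal for each of these reservoirs individually.

## IV. The emergence of Zipf's law in persistent codes

The coders above may change the encoding of old meanings. In this section we forbid such changes. We show that the code is then determined by its source, and we bound the information it can carry.

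### A. The unique persistent code

An evolving code is *persistent* if the distribution of the signal given the meaning $k$ is the same at all steps $n\ge k$. This is the MDIP applied to the pair $(X_\Omega,X_s)$. By the chain rule, for a given source, the divergence between successive joint distributions is least exactly when the old encodings are kept.

**Theorem 3.** *Every reservoir has exactly one persistent evolving code. With $\epsilon_m=p_m(m)$, its weights satisfy*

$$\frac{\epsilon_m}{6+2\log m}\le w_m\le\epsilon_m\,e^{1+2\sqrt{\log m}} . \tag{11}$$

*Hence $\gamma_m\to1$ if and only if $\epsilon_m=m^{-1+o(1)}$. If $S_n\sim\mu\log n$ with $0<\mu<1$, then*

$$H_n\sim\nu\log n,\qquad I_n\sim\nu(1-\nu)\log n,\qquad\nu=1-\sqrt{1-\mu}. \tag{12}$$

*Proof.* Consider a step $n\ge2$, and write $\epsilon=\epsilon_n\le1/n$, $\delta=\delta_n$ and $H=H_{n-1}$.

*The balance equation.* Persistence gives $q_n=(1-\epsilon)q_{n-1}+\epsilon\,\mathbb P(\cdot|n)$. Comparing with eq. (3), the new meaning must use the new signal with probability $\theta=\delta/\epsilon$, and otherwise draw a signal from $q_{n-1}$. This has the form of Simon's rule of innovation and copying [12]. Here the rate of innovation will be fixed by eq. (1).

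Let $\rho=(\epsilon-\delta)/(1-\delta)$ be the probability of the new meaning given that the signal is old. If eq. (1) holds at step $n-1$, the new joint entropy is

$$h(\delta)+(1-\delta)\big[h(\rho)+(2-\rho)H\big].$$

Put $F(x,H)=h(x)-xH$. Then eq. (1) holds at step $n$ if and only if

$$(1-\delta)F(\rho,H)=h(\delta). \tag{13}$$

Since $H\le\log(n-1)$, the function $F(\cdot,H)$ increases on $[0,1/n]$. As $\delta$ goes from 0 to $\epsilon$, the left side of (13) decreases from a positive value to 0, while the right side increases from 0. There is thus exactly one solution. It satisfies $\delta\le\rho\le\epsilon$, because $h(\delta)\le h(\rho)$.

Put $A=\ell(\rho)-H$. Equations (13) and (4) give

$$\theta\,\ell(\delta)=(1-\theta)A,\qquad A\ge\ell(\epsilon)-\log(n-1)\ge\lambda(\epsilon)\ge1. \tag{14}$$

*The signals are ordered.* We have $w_2\le w_1$ because $\delta_2\le1/2$. Let primes refer to step $n+1$, and suppose that $w_{n+1}>w_n$. This means $\delta'>\bar\delta:=\delta/(1+\delta)$. By eq. (13),

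$$F(\rho',H_n)=\frac{h(\delta')}{1-\delta'}>\frac{h(\bar\delta)}{1-\bar\delta}=\delta\,\ell(\bar\delta)\ge h(\delta).$$

The reservoir is ordered, so $\epsilon'\le\epsilon/(1+\epsilon)$. Consequently

$$\rho'<\bar\rho:=\frac{\epsilon-\delta}{1+\epsilon}\le\frac1{n+1}.$$

Since $\bar\rho\le\rho$, eqs. (4) and (14) give

$$\ell(\bar\rho)-\ell(\rho)\le\log\frac{1+\delta}{1-\epsilon}\le\delta+\epsilon A .$$

Equation (5), which needs only $\delta\le1/n$, gives $H_n\ge H+\delta$. Therefore

$$F(\rho',H_n)\le F(\bar\rho,H_n)\le\bar\rho(1+\epsilon)A=(\epsilon-\delta)A=h(\delta),$$

a contradiction. Existence and uniqueness follow.

*The bounds (11).* By eq. (4), $\ell(\delta)\le A+H+1+\log(1/\theta)$. Insert this in (14) and divide by $A\ge1$:

$$1\le\theta(3+\log n)+\theta\log(1/\theta).$$

The last term is below $1/2$, so $\theta\ge1/(6+2\log n)$. Since $w_n\ge\delta=\epsilon\theta$, the lower bound follows.

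For the upper bound, use $\delta\le\rho$, eq. (14) and $\theta\ge n\delta$ to get

$$\Delta H\ge\delta A\ge\delta\theta\,\ell(\delta)\ge n\delta^2\log n .$$

By the inequality of arithmetic and geometric means, and since $H_n\le\log n$,

$$\delta\le\frac{\Delta H}{2\sqrt{\log n}}+\frac1{2n\sqrt{\log n}}\le\Delta\sqrt H+\Delta\sqrt{\log n}.$$

Summing gives $\log W_n\le2\sqrt{\log n}+1$. Finally, $w_n\le\epsilon_nW_n$.

*The entropies.* Define

$$r_n=1-\frac{S_n}{\log n},\qquad u_n=1-\frac{H_n}{\log n},\qquad g(u)=\frac{u^2}{1+u}.$$

Write $t=\log n$, $r=r_{n-1}$ and $u=u_{n-1}$. For every reservoir we claim that

$$\Delta S=\epsilon t\big(r+o(1)\big)+O\Big(\frac1{nt^2}\Big),\qquad\Delta H=\epsilon t\big(g(u)+o(1)\big)+O\Big(\frac1{nt^2}\Big). \tag{15}$$

If $\epsilon\le1/(nt^3)$, all terms are $O(1/(nt^2))$. Otherwise the lower bound on $\theta$ shows that $\ell(\epsilon)$, $\ell(\rho)$ and $\ell(\delta)$ all equal $t+O(\log t)$. Equation (14) then gives $\theta=u/(1+u)+o(1)$, and eq. (5), applied to the source and to the output, gives (15).

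Now let $S_n\sim\mu\log n$. The first equation in (15) shows that $\sum_{k\le n}\epsilon_k\log k=O(\log n)$. Take $\nu$ as in (12), so that $\mu=\nu(2-\nu)$, and put $D_n=H_n-(\nu/\mu)S_n$. Since $g(1-\nu)=(\nu/\mu)(1-\mu)$,

$$\Delta D=\epsilon t\big(g(u)-g(1-\nu)+o(1)\big)+O\Big(\frac1{nt^2}\Big),\qquad u=1-\nu-\frac{D_{n-1}}t+o(1).$$

The function $g$ is increasing on $[0,1]$. Hence, while $D$ keeps its sign, $|D|$ grows by at most $o(\epsilon t)+O(1/(nt^2))$ per step. Its increments are bounded, so summing from the last change of sign, or from the start if there is none, gives $D_n=o(\log n)$. This proves (12), because $\mu-\nu=\nu(1-\nu)$. ∎

When $0<\mu<1$, the reservoir already has exponent 1 by Lemma 1(d), and the code inherits it. Equation (11) goes further. Equiprobable meanings have $\epsilon_m=1/m$, so their persistent code has $\gamma_m\to1$ although the source is flat.

### B. The bound of one quarter

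The symmetry condition gives $I_n\le S_n/2$ [13]. By Theorem 1 with $\eta=0$, evolving codes can have $I_n/\log n$ converging to any number in $(0,1/2)$. The persistent codes of reservoirs reach only half of this range, however irregularly the source entropy grows.

**Theorem 4.** *The persistent code of every reservoir satisfies*

$$\liminf_{n\to\infty}\frac{I_n}{\log n}\le\frac14 .$$

*Equality holds if and only if $S_n\sim\frac34\log n$. In that case $\gamma_m\to1$ and*

$$\sum_{m\le n^x}q_n(m)\to x\qquad(0<x\le1). \tag{16}$$

Equation (16) is the limit obtained for $q_n(m)\propto1/m$, and it excludes every correction $(\log m)^\alpha$ with $\alpha\ne0$. By Lemma 2(a), the reservoir with weights proportional to $\log^2(m+7)/(m+7)$ has $S_n\sim\frac34\log n$, so the bound is attained.

*Proof.* We have $I_n/\log n=u_n-r_n$. Assume that

$$\liminf\,(u_n-r_n)\ge\tfrac14. \tag{17}$$

It suffices to deduce $S_n\sim\frac34\log n$. All the assertions then follow from eq. (12), with $\nu=1/2$, and Lemma 1(d).

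Put $\kappa_n=1-\log(n-1)/\log n\sim1/(n\log n)$. For any reservoir, eq. (15) gives

$$\Delta r=-\epsilon r+\kappa(1-r)+o(\epsilon+\kappa),\qquad\Delta u=-\epsilon g(u)+\kappa(1-u)+o(\epsilon+\kappa). \tag{18}$$

Define the *length* of an interval of steps as the sum of its $\kappa_n$. The length of $(M,M^c]$ tends to $\log c$.

By (17), eventually $u_n\ge1/5$, and so $g(u_n)\ge1/30$. Summing the second equation in (18) shows that $\sum\epsilon_n$ is bounded on intervals of bounded length. The errors in (18) therefore sum to $o(1)$ on such intervals, as they move to infinity.

Now consider

$$\Psi(r,u)=\frac ru\,e^{1/u}.$$

On $[0,1]\times[1/5,1]$ this function is smooth and lies between 0 and a constant $B$. It satisfies $r\,\partial_r\Psi+g(u)\,\partial_u\Psi=0$. Thus the terms of (18) that are proportional to $\epsilon$ cancel in Taylor's formula, leaving

$$\Delta\Psi=\kappa\,\frac{e^{1/u}}{u^3}\,(u^2-r)+o(\epsilon+\kappa).$$

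Put $Q=(u-\frac12)^2+|u-r-\frac14|$. By (17), $u^2-r=Q+o(1)$. The factor $e^{1/u}u^{-3}$ is bounded and at least 1. On intervals $(m,n]$ of bounded length we conclude that

$$\sum_{m<k\le n}\kappa_kQ_{k-1}\le\Psi_n-\Psi_m+o(1). \tag{19}$$

Fix $L\ge1$. By (19), every sufficiently late interval of length at least $L$ contains a step with $Q\le(B+1)/L$. At such a step $\Psi$ is within $C/\sqrt L$ of $\Psi(\frac14,\frac12)$, where $C$ is an absolute constant.

Fix $c>1$. Choose one such step within length $L+1$ before $M$, and another within length $L+1$ after $M^c$. Applying (19) between them gives

$$\limsup_{M\to\infty}\sum_{M<k\le M^c}\kappa_kQ_{k-1}\le\frac{2C}{\sqrt L}.$$

Since $L$ is arbitrary, the sum tends to zero. Hence $[M,M^c]$ contains a step $k$ with $Q_k=o(1)$, at which $S_k=(\frac34+o(1))\log k$.

By eq. (5), $S_n$ is increasing. All limit points of $S_n/\log n$ therefore lie in $[3/(4c),\,3c/4]$. Letting $c\to1$ completes the proof. ∎

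## V. Discussion

The balance of efforts and the MDIP do constrain a growing code, but they do not single out Zipf's law. The symmetry condition fixes the signal entropy only within a factor of two. For logarithmic growth, that factor reappears as the exact range of the exponent. Three ingredients have distinct roles:

- **Entropy growth** along any growth law makes the exponent return arbitrarily close to 1.
- **Vanishing relative noise** forces it to converge to 1 exactly when $\liminf\sigma(ct)/\sigma(t)>1$ for every $c>1$.
- **Persistence**, for a reservoir, selects a single code. Among these codes, those with the highest sustained rate of transmission obey Zipf's law in the sense of eq. (16).

The last statement gives a variational route to the law that assumes nothing about the growth of the entropy. Persistence alone does not rescue the conjecture of [6]. Take as a reservoir the output distributions of Theorem 1 with $\sigma(t)=\log t$ and $\bar\gamma=\infty$. Its entropy is increasing and unbounded, yet by eq. (11) its persistent code also has $\bar\gamma=\infty$. Nor does the exponent 1 imply efficient communication. For equiprobable meanings, eq. (18) gives $u_n\to0$, so $I_n=o(\log n)$.

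All the results use the convention that meanings and signals enter in order of nonincreasing frequency. They are asymptotic, apart from the existence and uniqueness in Theorem 3 and the bounds (11), and they do not claim that staircases occur in natural languages. For a prescribed source with $S_n\sim\mu\log n$ that is not a reservoir, we have placed the supremum of $\bar\gamma$ between $1+\mu$ and 2. Its exact value remains open.

## References

[1] G. K. Zipf, *Human Behavior and the Principle of Least Effort* (Addison-Wesley, 1949).

[2] P. Harremoës and F. Topsøe, Maximum entropy fundamentals, Entropy **3**, 191 (2001).

[3] R. Ferrer i Cancho and R. V. Solé, Least effort and the origins of scaling in human language, Proc. Natl. Acad. Sci. USA **100**, 788 (2003).

[4] M. Prokopenko, N. Ay, O. Obst and D. Polani, Phase transitions in least-effort communications, J. Stat. Mech. P11025 (2010).

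[5] R. Dickman, N. R. Moloney and E. G. Altmann, Analysis of an information-theoretic model for communication, arXiv:1207.0238 (2012).

[6] B. Corominas-Murtra, J. Fortuny and R. V. Solé, Emergence of Zipf's law in the evolution of communication, Phys. Rev. E **83**, 036115 (2011); arXiv:1008.0938.

[7] B. Corominas-Murtra and R. V. Solé, Universality of Zipf's law, Phys. Rev. E **82**, 011102 (2010).

[8] B. Corominas-Murtra, L. F. Seoane and R. V. Solé, Zipf's law, unbounded complexity and open-ended evolution, arXiv:1612.01605.

[9] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation* (Cambridge University Press, 1987).

[10] A. D. Wyner, An upper bound on the entropy series, Information and Control **20**, 176 (1972).

[11] F. Cicalese, L. Gargano and U. Vaccaro, Minimum-entropy couplings and their applications, arXiv:1901.07530 (2019).

[12] H. A. Simon, On a class of skew distribution functions, Biometrika **42**, 425 (1955).

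[13] J. Fortuny and B. Corominas-Murtra, On the origin of ambiguity in efficient communication, arXiv:1107.0193.
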